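# Sharp Approximation Exponents for Linear Multi-Label Combination Treatment Rules in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-label methods recommend a combination of $K$ treatments through $K$ decision functions, one per treatment. With unrestricted functions they can be Fisher consistent whatever the interactions. We determine how much can be lost when the functions are linear. We take Gaussian covariates and factorial effects that are affine in the covariates, and we measure a rule by its gain over uniformly random assignment. For interactions up to any fixed order $r$, the worst-case fraction of the optimal gain attained by the best linear rule is $K^{-\lfloor r/2\rfloor+o(1)}$. Pairwise interactions can therefore cost a factor of almost $K$, and three-way interactions do not change this exponent. With interactions of all orders, the worst-case fraction is $2^{-K/2}$ up to polynomial factors, and it remains exponentially small for polynomial kernels of fixed degree. For pairwise models whose effects all have population mean zero, it is of exact order $1/\sqrt{\log K}$.

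## 1 Introduction

An individualized treatment rule (ITR) uses the covariates of a patient to select a treatment. When $K$ treatments can be given together, there are $2^K$ candidates, and the effect of one treatment may depend on which others are used. A useful class of rules must be small enough to estimate and rich enough to exploit these interactions.

ITRs are usually estimated in one of two ways. Regression methods fit the conditional mean outcome and maximize it [2]. Direct methods, such as outcome weighted and residual weighted learning [3, 4], optimize an estimated value over a class of rules. For combinations, Liang, Ye and Fu [5] and Xu et al. [1] take the direct route and use one decision function per treatment. The multi-label residual weighted learning (MLRWL) of [1] is Fisher consistent under interactions of any intensity. That theorem concerns all measurable decision functions, whereas the method is implemented with linear or kernel functions. We ask what value guarantee is possible for the linear version under any loss and any algorithm.

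The closest earlier lower bound that we know is due to Daniely, Sabato and Shalev-Shwartz [6]. They show that output codes built from halfspaces have classification error near $1/2$ or above when many classes receive codewords at random. Their result involves neither the order of interactions nor the value lost by a wrong recommendation. Approximation ratios have also been studied for affine policies with continuous decisions [7], and for algorithms that beat a random assignment on a given polynomial [8–10]. These results do not cover decisions that must each be a halfspace in the covariates.

In this paper, we answer the question for linear factorial models with Gaussian covariates. Let $\rho(K,r)$ be the worst-case ratio of the optimal gain to the best linear gain, with interactions up to order $r$ and gains measured from random assignment. Our main result is that, for every fixed $r$,
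$$\rho(K,r)=K^{\lfloor r/2\rfloor+o(1)}\qquad(K\to\infty).$$
The lower bound comes from an explicit model. For even $r$, it is matched by rules that compare just two combinations. For odd $r$, that argument loses a factor $\sqrt K$, which we recover with a multiscale construction. A similar gap for odd orders appears in a different problem, closeness to $k$-wise uniformity [11]. We also show that $\rho(K,K)=2^{K/2+O(\log K)}$, and that the ratio is $\Theta(\sqrt{\log K})$ for pairwise models with mean-zero effects.

Section 2 defines the problem, Section 3 describes the constructions, and Section 4 states the results. Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Background

Let $X\in\mathbb R^p$ be the covariates, $A\in\mathcal A=\{-1,1\}^K$ the assigned combination, and $Y$ the outcome, with larger values preferred. We assume consistency, no unmeasured confounding and positivity. As in [1], the treatment-free effect is $g(x)=2^{-K}\sum_a\mathbb E[Y\mid X=x,A=a]$. Put $\delta(x,a)=\mathbb E[Y\mid X=x,A=a]-g(x)$. The *gain* of a rule $d:\mathbb R^p\to\mathcal A$ is
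$$\mathcal G(d)=\mathbb E\,\delta(X,d(X))=\mathbb E\left[\frac{Y-g(X)}{\mathbb P(A\mid X)}\,\mathbb I\{A=d(X)\}\right].$$
This is the value of $d$ minus the value of uniformly random assignment. It is the objective for which residual weighted learning supplies a surrogate.

A *model of order $r$* has $X\sim N(0,I_p)$ and
$$\delta(x,a)=\sum_{1\le|S|\le r}(c_S+\beta_S^\top x)\,a^S,\qquad a^S=\prod_{k\in S}a_k,\tag{1}$$
where $S\subseteq\{1,\dots,K\}$. Formula (1) also defines $\delta(x,a)$ for $a\in\mathbb R^K$. The optimal gain is $\mathcal G^*=\mathbb E\max_{a\in\mathcal A}\delta(X,a)$. It is attained by a multicategory linear rule, which has one affine score per combination.

A *linear rule* will mean a multi-label rule
$$d_k(x)=\operatorname{sign}(b_k+w_k^\top x),\qquad k=1,\dots,K,$$
with $\operatorname{sign}(0)=1$. Let $\mathcal G_{\rm lin}$ be the supremum of the gain over linear rules, and define
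$$\rho(K,r)=\sup\ \mathcal G^*/\mathcal G_{\rm lin},$$
where the supremum is over all $p$ and all nonzero models of order $r$. Without interactions the optimal rule is linear, so $\rho(K,1)=1$. Allowing other nondegenerate Gaussian laws does not change $\rho$, by an affine change of variables.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $s=\lfloor r/2\rfloor$.

## 3 Methodology

Section 3.1 gives the model behind the main lower bound. Section 3.2 gives the rules behind the upper bounds.

### 3.1 A Model That Defeats Linear Rules

Choose disjoint blocks of treatments $I_0,I_1,\dots,I_p$. The block $I_0$ has size $\lfloor K/2\rfloor$, and the others have size $b=\lfloor K/(2p)\rfloor$. Let $m_i$ be the average of $a_k$ over $I_i$. For a threshold $t>0$, set
$$H(x,a)=m_0^{2s-2}\left\{\frac{2m_0}{\sqrt p}\sum_{i=1}^px_im_i-t\Big(m_0^2+\frac1p\sum_{i=1}^pm_i^2\Big)\right\}.\tag{2}$$
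The average of $H$ over $a\in\mathcal A$ is a constant $-\kappa<0$. After reduction by $a_k^2=1$, the function $H+\kappa$ is a model of order $2s$.

For $s=1$, treatments within a block interact negatively, and covariate $x_i$ determines the interaction between blocks $I_0$ and $I_i$. By the Cauchy–Schwarz inequality,
$$H(x,a)\le0\quad\text{for every }a\text{ whenever }|x|\le t.\tag{3}$$
To gain more than $\kappa$, a rule must therefore exploit the patients outside this ball. Under a linear rule, however, each monomial in (2) depends on at most $2s+1$ linear forms in $x$. We will show that so few forms can hardly distinguish the Gaussian law from a law supported inside the ball.

The difficulty of approximating radial functions by ridge functions is familiar from Eldan and Shamir [12]. Our second law is obtained by moment matching through duality, as in [13].

### 3.2 Constructing Linear Rules

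First, the rule that chooses the better of two fixed combinations $a,a'$ agrees almost surely with a linear rule. Each of its coordinates is either constant or a sign of $\pm\{\delta(x,a)-\delta(x,a')\}$. Hence $\mathbb E\max\{\delta(X,a),\delta(X,a')\}\le\mathcal G_{\rm lin}$. Averaging over $a'$ and using Jensen's inequality gives
$$\mathbb E\,\delta(X,a)_+\le\mathcal G_{\rm lin}\qquad\text{for every }a\in\mathcal A.\tag{4}$$

Second, let $\mu:\mathbb R^p\to\mathbb R^K$ be affine, and let $[\mu]$ denote its coordinatewise clipping to $[-1,1]$. With independent thresholds $U_k$ uniform on $[-1,1]$, the decision $\operatorname{sign}\{\mu_k(x)-U_k\}$ has mean $[\mu_k(x)]$. Since $\delta$ is multilinear in $a$,
$$\mathbb E\,\delta(X,[\mu(X)])\le\mathcal G_{\rm lin}.\tag{5}$$

For odd $r$, we apply (5) to a random affine map. As in [8–10], we freeze $r-1$ arguments of the top-order interaction and let the last one respond to the covariates. The difficulty is that the frozen arguments can activate large negative interactions of even order. To control these, we draw the frozen arguments from noisy observations of an optimal decision, using stochastic localization [14, 15]. Finer observations cost more information but give less correlated vectors, and the two effects cancel at every scale.

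## 4 Theoretical Properties

We begin with the weight function used in the lower bound.

**Lemma 4.1.** *Let $X\sim N(0,I_p)$, let $j\ge1$ be an integer, and define $t$ by $\mathbb P(|X|>t)=81^{-j}/4$. There is a function $\omega:\mathbb R^p\to[-1,1]$, equal to $1$ on $\{|x|>t\}$, such that*
$$|\mathbb E[\omega(X)F(X)]|\le\Big(\frac{k+2j}{p}\Big)^{j/2}\|F(X)\|_2$$
*for every square-integrable $F$ that depends on at most $k$ linear forms in $x$.*

The weight $1-\omega$ is nonnegative and vanishes outside the ball. Combining it with (3) gives the first theorem.

**Theorem 4.2.** *Fix $r\ge2$. There is a constant $C=C(r)$ such that the following holds for all sufficiently large $K$. Some model of order $r$, with $p=\lceil e^{2\sqrt{\log K}}\rceil$ and $\sum_S(|c_S|+|\beta_S|)\le1$, satisfies*
$$\mathcal G^*\ge e^{-C\sqrt{\log K}}\qquad\text{and}\qquad\mathcal G(d)\le CpK^{-\lfloor r/2\rfloor}$$
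*for every rule $d$ in which each $d_k$ is a measurable function of at most $\sqrt p$ linear forms. The forms may depend on $k$.*

The bound applies to every possible output of linear MLRWL, at every sample size. It also applies if each halfspace is replaced by an arbitrary single-index rule. The next theorem shows that the exponent cannot be increased.

**Theorem 4.3.** *Let $2\le r\le K$. In every model of order $r$,*
$$\mathcal G^*\le\begin{cases}2\cdot3^{r+1}K^{r/2}\,\mathcal G_{\rm lin},&r\text{ even},\\[2pt] C(r)\,K^{(r-1)/2}(\log K)^{2r+1}\,\mathcal G_{\rm lin},&r\text{ odd}.\end{cases}$$
*Together with Theorem 4.2, this gives $\rho(K,r)=K^{\lfloor r/2\rfloor+o(1)}$ for every fixed $r$.*

The bounds do not depend on $p$ or on the size of the interactions. For even $r$, the proof uses only rules that compare two combinations. In the worst case, $K$ separate hyperplanes thus improve on the guarantee for one hyperplane by at most a factor $K^{o(1)}$.

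Next, we remove the restriction on the order, as in the Fisher consistency theorem of [1].

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $K$,*
$$cK^{-1}2^{K/2}\le\rho(K,K)\le CK^{1/4}2^{K/2}.$$
*The lower bound holds even against arbitrary functions of $K$ linear scores. In the same model, every rule $d_k=\operatorname{sign}(f_k)$ with polynomials $f_k$ of degree at most $D\ge1$ satisfies*
$$\mathcal G(d)\le C(D)\,K^{3/2}\,2^{-K/(4D+2)}\,\mathcal G^*.$$

Finally, the model in (2) has negative interactions with nonzero population means. For pairwise models, nonzero means are necessary for a polynomial loss.

**Theorem 4.5.** *For $K\ge2$, the supremum of $\mathcal G^*/\mathcal G_{\rm lin}$ over nonzero models of order two with all $c_S=0$ lies between $c\sqrt{\log K}$ and $C\sqrt{\log K}$, where $c,C>0$ are absolute constants.*

## 5 Conclusion and Discussion

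Replacing $2^K$ linear scores by $K$ halfspaces has a cost even in a linear outcome model with Gaussian covariates. We have determined its exponent for every fixed interaction order, and its exponential rate for unrestricted interactions. The results are compatible with the Fisher consistency proved in [1]. They limit the value guarantees available to its linear implementation, and to any other method that returns such rules.

The bounds are worst-case and asymptotic in $K$, so they give no numerical prediction for three or four treatments. The upper bounds concern the best linear rule, and we do not claim that a particular surrogate finds it. The lower bounds do not cover universal kernels. It remains open to determine the $K^{o(1)}$ factor, and the loss of polynomial kernels at a fixed interaction order.

## Appendix A

In Sections A.3 and A.5, the constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on $r$. Elsewhere they are absolute unless indicated.

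### A.1 Standard Inequalities

We use three published results.

**(H)** Hypercontractivity [18, Chapters 9 and 11]. If $f$ is a polynomial of degree at most $D$ in independent standard Gaussians and uniform signs, then $\|f\|_q\le(q-1)^{D/2}\|f\|_2$ for $q\ge2$. Taking $q=4$ and applying Hölder's inequality gives $\|f\|_2\le3^D\|f\|_1$.

**(M)** Matrix Gaussian series [19, Theorem 4.1]. If $N_1,\dots,N_p$ are symmetric $K\times K$ matrices with $\sum_iN_i^2\preceq I$, then $\mathbb P(\|\sum_iX_iN_i\|_{\rm op}>z)\le2Ke^{-z^2/2}$.

**(CW)** Anticoncentration [20]. If $f$ is a polynomial of degree at most $D$ and $\|f(X)\|_2=1$, then $\mathbb P(|f(X)|\le\theta)\le CD\theta^{1/D}$.

Put $\|\delta\|^2=\sum_S(c_S^2+|\beta_S|^2)$. Let $A$ be uniform on $\mathcal A$ and independent of $X$. Then $\delta(X,A)$ has mean zero and $L^2$ norm $\|\delta\|$. By (4), its $L^1$ norm is at most $2\mathcal G_{\rm lin}$. Thus (H) gives
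$$\|\delta\|\le2\cdot3^{r+1}\mathcal G_{\rm lin}.\tag{6}$$
In particular, $\mathcal G_{\rm lin}>0$ in every nonzero model.

### A.2 Proof of Lemma 4.1

For a polynomial $P$ of degree at most $2j$, Cauchy–Schwarz and (H) give
$$\mathbb E[|P|\,\mathbb I\{|X|>t\}]\le\tfrac12\,9^{-j}\|P\|_2\le\tfrac12\|P\|_1.$$
Consequently, $|\mathbb E[P\,\mathbb I\{|X|>t\}]|\le\mathbb E[|P|\,\mathbb I\{|X|\le t\}]$. The functional $P\mapsto-\mathbb E[P\,\mathbb I\{|X|>t\}]$ therefore has norm at most one on a subspace of the Gaussian $L^1$ space of the ball. By the Hahn–Banach theorem, it is represented by a function on the ball with values in $[-1,1]$.

Extend this function by $1$ outside the ball and average it over the orthogonal group. The result $\omega$ is radial, takes values in $[-1,1]$, and is orthogonal to all polynomials of degree at most $2j$.

Each Hermite component of $\omega$ is radial and is determined by its leading homogeneous part. The odd components vanish. The component of degree $2i$ has leading part proportional to $|x|^{2i}$, so it is a multiple of
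$$L_{i,p}(x)=\sum_{\nu_1+\dots+\nu_p=i}\frac{i!}{\nu_1!\cdots\nu_p!}\prod_{l=1}^p\mathrm{He}_{2\nu_l}(x_l).$$
Only $i>j$ occurs. Since $\|\mathrm{He}_n\|_2^2=n!$ and $\sum_\nu\binom{2\nu}{\nu}z^\nu=(1-4z)^{-1/2}$, we have
$$\|L_{i,p}\|_2^2=2^i\,i!\prod_{l=0}^{i-1}(p+2l).$$

The lemma is immediate for $k\ge p$. For $k<p$, rotate so that $F$ depends on $X_1,\dots,X_k$. Conditional expectation given these coordinates maps $L_{i,p}$ to $L_{i,k}$, and the images for distinct $i$ are orthogonal. For $i>j$,
$$\frac{\|L_{i,k}\|_2^2}{\|L_{i,p}\|_2^2}=\prod_{l=0}^{i-1}\frac{k+2l}{p+2l}\le\Big(\frac{k+2j}{p}\Big)^j.$$
As $\|\omega\|_2\le1$, the right side bounds $\|\mathbb E[\omega\mid X_1,\dots,X_k]\|_2^2$. Cauchy–Schwarz completes the proof. ∎

### A.3 Proof of Theorem 4.2

Set $\lambda=\sqrt{\log K}$, $p=\lceil e^{2\lambda}\rceil$, $j=\lceil4s\lambda\rceil$ and $\alpha=81^{-j}/4$. Take $t$ and $\omega$ from Lemma 4.1. Markov's inequality gives $t^2\le p/\alpha$, so $p$, $t$ and $1/\alpha$ are all at most $e^{O(\lambda)}$.

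We first work with $\delta=H+\kappa$. For uniform $a$, the block averages are independent and centered. Hence (H) gives
$$\kappa=t\big(\mathbb E m_0^{2s}+b^{-1}\mathbb E m_0^{2s-2}\big)\lesssim tpK^{-s}.$$

*Gain of the restricted rules.* By (3), $(1-\omega)H\le0$ everywhere. Therefore
$$\mathcal G(d)\le\kappa+\mathbb E[\omega(X)H(X,d(X))].$$
Expand the block averages in (2). Every term is a product of $2s$ decisions, possibly multiplied by one coordinate $X_i$. It has $L^2$ norm one and depends on at most $2s\sqrt p+1$ linear forms. The absolute coefficients sum to $2(\sqrt p+t)$.

For large $K$, we have $(2s\sqrt p+1+2j)/p\le e^{-\lambda/2}$, and $e^{-\lambda j/4}\le K^{-s}$. Lemma 4.1 yields
$$\mathcal G(d)\le\kappa+2(\sqrt p+t)K^{-s}.\tag{7}$$

*Optimal gain.* Suppose $|x|>t$. At the real values $m_0=p^{-1/2}$ and $m_i=x_i/|x|$, expression (2) equals $2p^{-s}(|x|-t)$. Each block average can be set within $1/b$ of its target. As a polynomial in these averages, $H$ has degree $2s$ and absolute coefficient sum at most $4|x|$. Thus
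$$\max_aH(x,a)\ge2p^{-s}(|x|-t)-8s|x|/b.$$

The density $f(z)\propto z^{p-1}e^{-z^2/2}$ of $|X|$ satisfies $f'(z)\ge-zf(z)$. Hence $f(z)=-\int_z^\infty f'\le\mathbb E|X|\le\sqrt p$. It follows that $\mathbb P\{|X|>t+\alpha/(2\sqrt p)\}\ge\alpha/2$, so $\mathbb E(|X|-t)_+\ge\alpha^2/(4\sqrt p)$. Since $\max_a\delta(x,a)\ge0$ for every $x$,
$$\mathcal G^*\ge\frac{\alpha^2}{2p^{s+1/2}}-\frac{8s\sqrt p}{b}\ge e^{-O(\lambda)}\tag{8}$$
for large $K$.

Finally, divide $\delta$ by $2(\sqrt p+t)$. Its absolute coefficient sum is then at most one, and (7) and (8) give the theorem. ∎

### A.4 A Matrix Lemma

The following lemma compares arbitrary decisions with affine ones in a bilinear problem. Its trace functional is the one in the noncommutative Khintchine inequality of Lust-Piquard and Pisier [16].

**Lemma A.1.** *Let $B(x)=\sum_ix_iB_i$ with symmetric $K\times K$ matrices $B_i$, and let $\Sigma\succeq0$. Put $\tilde B_i=\Sigma^{1/2}B_i\Sigma^{1/2}$, $R=(\sum_i\tilde B_i^2)^{1/2}$ and $\tau=\operatorname{tr}R$.*

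*(a) There are a matrix $\Delta\succeq0$ and a function $W\ge0$ such that $\operatorname{tr}(\Delta\Sigma)=2\tau$, $\mathbb P(W(X)>z)\le2Ke^{-z^2/2}$, and*
$$|u^\top B(x)v|\le\tfrac12W(x)\,(u^\top\Delta u+v^\top\Delta v)\qquad\text{for }u,v\in\operatorname{range}\Sigma.$$

*(b) There are matrices $M_i$ with $\sum_iM_iM_i^\top\preceq\Sigma$ such that, for $\xi\sim N(0,I_K)$ independent of $X$,*
$$\mathbb E\Big[(\Sigma^{1/2}\xi)^\top B(X)\sum_iX_iM_i\xi\Big]=\tau.$$

*All these objects depend measurably on the $B_i$ and $\Sigma$.*

*Proof.* Inverses below are Moore–Penrose inverses. Each $\tilde B_i$ is symmetric and vanishes on $\ker R$, so we may work on the range of $R$.

Let $Q=R+\sum_i\tilde B_iR^{-1}\tilde B_i$. Then $\operatorname{tr}Q=2\tau$. Since $Q\succeq R$,
$$\sum_i\tilde B_iQ^{-1}\tilde B_i\preceq\sum_i\tilde B_iR^{-1}\tilde B_i\preceq Q.$$
The matrices $N_i=Q^{-1/2}\tilde B_iQ^{-1/2}$ therefore satisfy $\sum_iN_i^2\preceq I$. Take $W(x)=\|\sum_ix_iN_i\|_{\rm op}$ and $\Delta=\Sigma^{-1/2}Q\Sigma^{-1/2}$. Part (a) follows from (M) and
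$$u^\top B(x)v=(Q^{1/2}\Sigma^{-1/2}u)^\top\Big(\sum_ix_iN_i\Big)(Q^{1/2}\Sigma^{-1/2}v).$$

For (b), take $M_i=\Sigma^{1/2}R^{-1}\tilde B_i$. Then $\sum_iM_iM_i^\top=\Sigma^{1/2}R^{-1}R^2R^{-1}\Sigma^{1/2}\preceq\Sigma$. The expectation equals $\sum_i\operatorname{tr}(\tilde B_iR^{-1}\tilde B_i)=\tau$. ∎

### A.5 Proof of Theorem 4.3

Scale the model so that $\mathcal G_{\rm lin}=1$. There are at most $K^{2s}$ nonempty sets of size at most $2s$. By Cauchy–Schwarz,
$$\mathbb E\max_a\Big|\sum_{1\le|S|\le2s}(c_S+\beta_S^\top X)a^S\Big|\le K^s\|\delta\|.\tag{9}$$
With (6), this proves the theorem for even $r$.

Now let $r=2s+1\ge3$ and $\ell=\log K$. Let $T_x$ be the symmetric $r$-linear form with $T_x(a,\dots,a)=\sum_{|S|=r}(\beta_S^\top x)a^S$. By (6), $\mathbb E\|T_X\|_F^2\lesssim1$. Let $a^*=a^*(X)$ be a measurable maximizer of $T_X(a,\dots,a)$ over $\mathcal A$.

Constant rules are linear, so $\sum_Sc_Sa^S\le1$ on $\mathcal A$. Applying (9) with the $c_S$ deleted gives
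$$\mathcal G^*\le CK^s+\mathbb E\,T_X(a^*,\dots,a^*).\tag{10}$$
We bound the last term in three steps.

**Step 1: decomposition into scales.** Let $\Xi$ be a standard Brownian motion in $\mathbb R^K$, independent of $X$. For $0\le j\le J=\lfloor\log_2K\rfloor$, define
$$\theta_j=4^j/K,\qquad y_j=\theta_ja^*+\Xi_{\theta_j},\qquad Z_j=(y_0,\dots,y_j),\qquad\bar a_j=\mathbb E[a^*\mid Z_j].$$
Put $u_0=\bar a_0$ and $u_j=\bar a_j-\bar a_{j-1}$. All $u_j$ lie in $[-2,2]^K$. We need three properties.

First, $\theta_J\ge K/4$, so
$$\mathbb E|a^*-\bar a_J|^2\le\mathbb E|a^*-\operatorname{sign}(y_J)|^2\le4Ke^{-K/8}.$$
Replacing $a^*$ by $\bar a_J$ changes $T_X$ by at most $rK^s\|T_X\|_F|a^*-\bar a_J|$. Hence
$$\mathbb E\,T_X(a^*,\dots,a^*)\le C+\sum_{0\le j_1,\dots,j_r\le J}\mathbb E\,T_X(u_{j_1},\dots,u_{j_r}).\tag{11}$$

Second,
$$a^*-\bar a_j=-\theta_j^{-1}\big(\Xi_{\theta_j}-\mathbb E[\Xi_{\theta_j}\mid Z_j]\big).$$
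For a fixed vector $v$ and $2\le q\le r$, this gives $\|v^\top(a^*-\bar a_j)\|_q\lesssim2^{-j}\sqrt K|v|$. The same bound holds for $u_j$, by subtraction when $j\ge1$ and by boundedness when $j=0$. If primes denote an independent copy of the whole construction, conditioning on that copy gives
$$\|u_j^\top u_i'\|_q\lesssim K2^{-j}\qquad\text{for all }i,j\text{ and }2\le q\le r.\tag{12}$$

Third, let $\mathbb P_0$ be the law obtained by deleting the drift from every $y_i$. Under $\mathbb P_0$, $X$ is standard Gaussian and independent of $Z_j$. The likelihood ratio of $(X,Z_j)$ is $\exp(y_j^\top a^*-K\theta_j/2)$, whose second moment under $\mathbb P_0$ is $e^{4^j}$. Every event $E$ determined by $(X,Z_j)$ therefore satisfies
$$\mathbb P(E)\le e^{4^j/2}\,\mathbb P_0(E)^{1/2}.\tag{13}$$

**Step 2: bounding one term by a trace.** Fix a term of (11). By symmetry, assume $j_1\le\dots\le j_r$. Write
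$$j=j_{r-2},\quad Z=Z_j,\quad u=u_{j_{r-1}},\quad v=u_{j_r},\quad\Sigma=\mathbb E[uu^\top+vv^\top\mid Z].$$
The diagonal entries of $\Sigma$ are at most $8$, and $u,v$ lie in its range almost surely. Let $B(x)$ be the matrix of the bilinear form $T_x(u_{j_1},\dots,u_{j_{r-2}},\cdot,\cdot)$. Its coefficients are functions of $Z$. Apply Lemma A.1 for each value of $Z$, obtaining $\tau$, $\Delta$, $W$ and the $M_i$ as functions of $Z$.

Take $z^2=2\cdot4^j+4(r+1)\ell$. The tail bound in the lemma holds under $\mathbb P_0$, so (13) gives
$$\mathbb P(W(X)>z)\le\sqrt{2K}\,K^{-(r+1)}\le K^{-r}.$$
The term under consideration is at most $(2\sqrt K)^r\|T_X\|_F$ in absolute value. By Cauchy–Schwarz, the event $\{W(X)>z\}$ contributes $O(1)$ to its expectation. On the complement, use Lemma A.1(a) and $\mathbb E[u^\top\Delta u+v^\top\Delta v\mid Z]=2\tau$. We obtain
$$\mathbb E\,T_X(u_{j_1},\dots,u_{j_r})\lesssim1+2^j\sqrt\ell\;\mathbb E\tau.\tag{14}$$

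**Step 3: bounding the trace by a linear rule.** We now use $Z$ only as auxiliary randomization. Let $\tilde X\sim N(0,I_p)$ be the covariates of a new patient, let $\xi\sim N(0,I_K)$, and let $\varepsilon$ be uniform on $\{\varepsilon\in\{-1,1\}^r:\prod_i\varepsilon_i=1\}$. These variables are independent of each other and of everything above. Define
$$w_i=2^{(j_i-j)/2}u_{j_i}\quad(i\le r-2),\qquad w_{r-1}=\Sigma^{1/2}\xi,\qquad w_r=\sum_{l=1}^p\tilde X_lM_l\xi,$$
and
$$\mu=\eta\sum_{i=1}^r\varepsilon_iw_i,\qquad\eta=\frac1{C_0\ell}.$$
Given $(Z,\xi,\varepsilon)$, the vector $\mu$ is affine in $\tilde X$. Thus (5) gives $\mathbb E\,\delta(\tilde X,[\mu])\le1$.

We first remove the clipping. Given $(Z,\varepsilon)$, each $\mu_k$ is a Gaussian polynomial of degree at most two with $L^2$ norm $O(\eta)$. By (H), $\|\mu_k\|_q\lesssim\eta q$ for all $q\ge2$. Choose $q=(2r+1)\ell$ and $C_0=C_0(r)$ large. Markov's inequality and a union bound give $\mathbb P(\mu\ne[\mu])\le K^{-2r}$.

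Both $\delta(\tilde X,\mu)$ and $\delta(\tilde X,[\mu])$ are sums of at most $K^r$ terms of $L^2$ norm $O(1)$, by (6) and Hölder's inequality. Cauchy–Schwarz now gives
$$\mathbb E\,\delta(\tilde X,\mu)\le C.\tag{15}$$

Next, we claim that an independent copy $(w_1',\dots,w_r')$ satisfies
$$\|w_i^\top w_i'\|_q\lesssim K2^{-j}\qquad(1\le i\le r,\ 2\le q\le r).\tag{16}$$
For $i\le r-2$, this follows from (12) and the scaling of $w_i$. For $i\ge r-1$, we have $\mathbb E[w_iw_i^\top\mid Z]\preceq\Sigma$. Given $(Z,Z')$, the inner product is a Gaussian polynomial of degree at most four, with second moment at most
$$\operatorname{tr}(\Sigma\Sigma')=\mathbb E\big[(u^\top u')^2+(u^\top v')^2+(v^\top u')^2+(v^\top v')^2\mid Z,Z'\big].$$
Claim (16) follows from (H), conditional Jensen's inequality and (12), because $j_{r-1},j_r\ge j$.

Write the part of $\delta$ of order $h$ as a symmetric $h$-linear form $C_h+T_{h,x}$. Here $T_{h,x}$ is linear in $x$, and $C_h$ is constant with $\|C_h\|_F\lesssim1$. The expansion of $\delta(\tilde X,\mu)$ consists of $O(1)$ terms
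$$\eta^h\varepsilon_{i_1}\cdots\varepsilon_{i_h}\,(C_h+T_{h,\tilde X})(w_{i_1},\dots,w_{i_h}).$$
A term survives averaging over $\varepsilon$ only if the multiplicities of $1,\dots,r$ among its indices are all odd or all even.

*All multiplicities odd.* Then $h=r$ and every index occurs once. The part involving $C_r$ is odd in $\tilde X$ and has mean zero. By Lemma A.1(b), these terms together contribute
$$r!\,\eta^r\prod_{i\le r-2}2^{(j_i-j)/2}\;\mathbb E\tau\ \ge\ \eta^r\,2^{-j(s-1)}\,\mathbb E\tau.$$
Here we used $j_{r-2}=j$ and $(r-3)/2=s-1$.

*All multiplicities even.* Then $h$ is even and at most $2s$. The part involving $T_{h,\tilde X}$ is odd in $\tilde X$ and has mean zero. For the other part, Cauchy–Schwarz, Hölder's inequality and (16) give
$$\begin{aligned}|\mathbb E\,C_h(w_{i_1},\dots,w_{i_h})|&\lesssim\|\mathbb E\,w_{i_1}\otimes\dots\otimes w_{i_h}\|_F\\&=\Big(\mathbb E\prod_{\nu=1}^hw_{i_\nu}^\top w_{i_\nu}'\Big)^{1/2}\lesssim(K2^{-j})^{h/2}\le(K2^{-j})^s.\end{aligned}$$
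The last step uses $2^j\le K$.

Substituting both cases into (15) gives $\eta^r2^{-j(s-1)}\mathbb E\tau\lesssim(K2^{-j})^s$. Equivalently,
$$\mathbb E\tau\lesssim\ell^rK^s2^{-j}.$$
The factor $2^{-j}$ cancels the factor $2^j$ in (14). Each of the $O(\ell^r)$ terms of (11) is therefore at most $CK^s\ell^{r+1/2}$, and (10) completes the proof. ∎

### A.6 Proof of Theorem 4.4

*Upper bound.* Scale so that $\mathcal G_{\rm lin}=1$, and let $\sigma_a=\|\delta(X,a)\|_2$. By (H), (4) and $\sum_a\delta(x,a)=0$,
$$\sum_a\sigma_a\le3\sum_a\mathbb E|\delta(X,a)|=6\sum_a\mathbb E\,\delta(X,a)_+\le6\cdot2^K.$$
At most $6\cdot2^K/\theta$ combinations have $\sigma_a>\theta$. By (4), each contributes at most one to $\mathbb E\max_a\delta(X,a)_+$. The others are Gaussian variables whose means and standard deviations are at most $\theta$. Their expected positive maximum is at most $C\theta\sqrt K$. Taking $\theta=2^{K/2}K^{-1/4}$ proves the bound.

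*The model.* Let $p=\lfloor2^{K/2}\rfloor$, and index the covariates by a set $\mathcal B\subset\mathcal A$ of size $p$. For a standard normal $\xi$ with density $\phi$, define $t$ by $\mathbb P(\xi>t)=1/p$, and put $h=\mathbb E(\xi-t)_+$. For large $K$, we have $1\le t\le\sqrt K$. Mills' ratio gives
$$h\ge t^{-1}\mathbb P(\xi>t+1/t)\ge c/(pt).$$

Let $H(x,a)=x_a-t$ for $a\in\mathcal B$, and $H(x,a)=0$ otherwise. Subtracting the average over $a$ gives a model of order $K$, in which
$$\mathcal G(d)=\mathbb E\,H(X,d(X))+\kappa,\qquad0\le\kappa=pt2^{-K}\le t/p\le CKh.$$
Considering the events on which exactly one covariate exceeds $t$, we find
$$\mathcal G^*\ge ph(1-1/p)^{p-1}\ge ph/e.$$

*Linear scores.* Suppose $d$ depends only on $\Pi X$, where $\Pi$ is an orthogonal projection of rank at most $K$. Conditioning on $\Pi X$ gives
$$\mathbb E[(X_a-t)\,\mathbb I\{d(X)=a\}]\le F(\Pi_{aa}),\qquad F(v)=\mathbb E(\sqrt v\,\xi-t)_+.$$
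The derivative $F'(v)=\phi(t/\sqrt v)/(2\sqrt v)$ is increasing on $(0,1]$, and $F(0)=0$. Hence $F(v)\le vh$ on $[0,1]$. Summing over $a\in\mathcal B$ gives $\mathcal G(d)\le Kh+\kappa\le CKh$. This proves the lower bound on $\rho(K,K)$.

*Polynomial scores.* Let $X^a$ be obtained from $X$ by replacing $X_a$ with an independent variable $\zeta$ of density $(z-t)_+\phi(z)/h$. Then
$$\mathbb E\,H(X,d(X))\le h\sum_{a\in\mathcal B}\mathbb P\{d(X^a)=a\}\le h\Big(1+\sum_{k=1}^K\sum_{a\in\mathcal B}\mathbb P\{d_k(X^a)\ne d_k(X)\}\Big).\tag{17}$$

Fix $k$. A zero polynomial contributes nothing, so normalize $f=f_k$ to have $\|f\|_2=1$. Expand it as $f=\sum_{i=0}^D\chi_i(x_a)f_{a,i}(x_{-a})$ in orthonormal Hermite polynomials $\chi_i$. Put $I_a=\sum_{i\ge1}\|f_{a,i}\|_2^2$. Each multivariate Hermite term involves at most $D$ variables, so $\sum_aI_a\le D$.

The variable $\zeta-t$ has density proportional to $ye^{-ty-y^2/2}$ on $y>0$. It is stochastically smaller than a Gamma$(2,1)$ variable. Cauchy–Schwarz therefore gives
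$$\mathbb E\{f(X^a)-f(X)\}^2\le I_a\sum_{i=1}^D\mathbb E\{\chi_i(\zeta)-\chi_i(X_a)\}^2\le C(D)\,t^{2D}I_a.$$
By (CW) and Markov's inequality, for every $\theta>0$,
$$\sum_a\mathbb P\{d_k(X^a)\ne d_k(X)\}\le C(D)\big(p\theta^{1/D}+t^{2D}\theta^{-2}\big).$$
Choose $\theta=(t^{2D}/p)^{D/(2D+1)}$. The right side is then at most $C(D)\,t\,p^{1-1/(2D+1)}$. Substitution in (17) gives $\mathcal G(d)\le C(D)K^{3/2}hp^{1-1/(2D+1)}$. Comparison with $\mathcal G^*\ge ph/e$ finishes the proof. ∎

### A.7 Proof of Theorem 4.5

*Lower bound.* We use the Hadamard code. For the connection between such codes and Gaussian widths of polynomial maps, see [17]. Let $p=\lfloor\log_2K\rfloor$, index $2^p$ treatments by $z\in\mathbb F_2^p$, and set
$$\delta(x,a)=2^{-p}\sum_{i=1}^p\sum_zx_i\,a_za_{z+e_i}.$$
The choice $a_z=\prod_i\operatorname{sign}(x_i)^{z_i}$ shows that $\mathcal G^*=p\sqrt{2/\pi}$.

For a linear rule, normalize each $w_z$ to have length one or zero. Approximate each nonconstant decision by $\varphi(b_z+w_z^\top x)$, where $\varphi$ is smooth and increases from $-1$ to $1$. Then $\mathbb E\varphi'(b_z+w_z^\top X)\le\sqrt{2/\pi}<1$. Gaussian integration by parts and passage to the limit give
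$$|\mathbb E[X_id_z(X)d_{z+e_i}(X)]|\le|w_{z,i}|+|w_{z+e_i,i}|.$$
Summing over $i$ and averaging over $z$ yields $\mathcal G_{\rm lin}\le2\sqrt p$.

*Upper bound.* Write $\delta(x,a)=\sum_k(\beta_k^\top x)a_k+a^\top B(x)a$, where $B(x)$ is symmetric with zero diagonal. Scale so that $\mathcal G_{\rm lin}=1$. Below, the sign of an identically zero linear form is replaced by $\operatorname{sign}(x_1)$, so that every such sign is odd almost surely.

Under the rule $d_k=\operatorname{sign}(\beta_k^\top x)$, the interaction term is odd in $x$. Thus $\sum_k\mathbb E|\beta_k^\top X|\le1$. It follows that $\mathbb E\,d(X)^\top B(X)d(X)\le2$ for every linear rule.

Fix $w\in\mathcal A$ and a uniformly random set $U$ of treatments. Use $d_k=\operatorname{sign}\{(B(x)w)_k\}$ on $U$, and $d_k=w_k$ elsewhere. Interaction terms within $U$, or within its complement, are odd in $x$. Averaging the cross terms over $U$ gives
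$$\sum_k\mathbb E|(B(X)w)_k|\le4.\tag{18}$$
By convexity, (18) holds for all $w\in[-1,1]^K$.

We extend (18) by the truncation argument for Grothendieck's inequality [21, Section 3.5]. Let
$$\Gamma=\sup_w\sum_k\|(B(X)w)_k\|_2,$$
where $w$ ranges over random vectors independent of $X$ with $\mathbb Ew_k^2\le1$ for all $k$. This quantity is finite. The sum depends only on $\mathbb Eww^\top$, so we may take $w$ to be centered Gaussian.

Put $w_k^\flat=w_k\mathbb I\{|w_k|\le32\}$ and $w^\sharp=w-w^\flat$. Then $\|w_k^\sharp\|_2\le\sqrt3/32<1/18$. By (H) and (18),
$$\sum_k\|(B(X)w)_k\|_2\le9\sum_k\|(B(X)w^\flat)_k\|_1+9\sum_k\|(B(X)w^\sharp)_k\|_2\le9\cdot32\cdot4+\Gamma/2.$$
Hence $\Gamma\le C$.

Finally, let $a^*$ maximize $a^\top B(X)a$ over $\mathcal A$, and apply Lemma A.1 with $\Sigma=\mathbb E\,a^*a^{*\top}$. This matrix has unit diagonal, so part (b) and Cauchy–Schwarz give $\tau\le\Gamma$.

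Take $z^2=2\log(2K^3)$. The event $\{W(X)>z\}$ has probability at most $K^{-2}$. Since $|a^{*\top}B(X)a^*|\le K\|B(X)\|_F$, this event contributes $O(1)$ by (6). Part (a) now gives
$$\mathcal G^*\le1+2z\tau+C\le C'\sqrt{\log K}.\qquad∎$$
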